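\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newcommand{\nvec}[1]{\mathbf{n}(#1)}
\newcommand{\Rot}[1]{\mathbf{R}(#1)}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{problem}{\textbf{Problem}}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}
\title{A Short Proof of Bearing-based Circumnavigation under Limited Target Information and Finitely Many Graph Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of a theorem of Singh, Tripathy and Jain on circumnavigation by constant-speed unicycles when only the leaders know the target. We keep their guidance laws and hypotheses: the graph switches finitely often, every follower has a path to a leader, the leaders start admissibly and have bounded inputs, and the heading error on each new edge starts inside its barrier. The followers are handled by one estimate, which passes exponential decay of the turn-rate error from an agent to any agent that follows it. This replaces LaSalle's principle, the Routh--Hurwitz test and the linearisation of the network. It also removes the smallness condition originally required for the convergence of followers that do not observe a leader directly. Each follower is eventually separated from its out-neighbour. If the errors are small once the graph and the leaders have settled, separation holds from that time on.
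\end{abstract}

\section{Introduction}
\label{sec:intro}
In a circumnavigation problem, a group of vehicles must settle on circles about a target. The task is harder when the vehicles cannot change their speeds and most of them can observe only a neighbour.

Sepulchre, Paley and Leonard~\cite{spl} stabilised circular motions of constant-speed vehicles by combining a quadratic function of the turn centres with a phase potential. El-Hawwary and Maggiore~\cite{em} treated circular formations over directed graphs. Recently, Singh, Tripathy and Jain~\cite{stj} proposed laws for disk-shaped agents, in which the leaders reach their circles in finite time and each follower steers by its nearest neighbour. Their main result, \cite[Theorem~3]{stj}, is the subject of this paper.

The only earlier proof known to us is the one in~\cite{stj}, which treats the followers in four stages. A scalar comparison keeps the heading error away from a logarithmic barrier during the transient. LaSalle's principle gives convergence behind a neighbour that is exactly on its circle. The Routh--Hurwitz test then gives local exponential stability. Finally, a block-triangular linearisation of the network covers the remaining followers, provided that their errors are small. The last two stages are needed because the second cannot be iterated: it assumes finite-time convergence and returns only asymptotic convergence.

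We use instead an estimate whose hypothesis and conclusion have the same form. It is obtained by adding a cross term to a weak Lyapunov function, a standard technique~\cite{mn,mm}. The closest precedent is the work of Maghenem, Lor\'ia and Panteley~\cite{mlp}, who combine a strict Lyapunov function with induction along a tree of vehicles. Products of body-frame errors also serve as cross terms in~\cite{xsc,wl}, and~\cite{xsc} likewise bounds the errors first and then derives a rate. Those tracking laws vary the linear speed, so their results do not apply here. The model, the laws, the weak Lyapunov function, the distance bound and the elementary argument for the leaders come from~\cite{stj}; everything we need about them is proved below. Our contributions are the following.
\begin{enumerate}
\item \textit{One estimate for all followers:} We measure each turn centre from that of the out-neighbour. Differentiating the resulting Lyapunov function and one cross term then replaces all four stages. No invariance principle, barrier lemma, eigenvalue computation or cascade theorem is invoked.
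\item \textit{Convergence without a smallness condition:} Under the standing hypotheses of~\cite{stj} (Assumptions~\ref{ass:graph}--\ref{ass:edge} below), every follower in the final graph converges exponentially, whatever its depth. The rate may depend on the size of the errors.
\end{enumerate}

Sections~\ref{sec:prelim} and~\ref{sec:model} fix the notation and the problem. Sections~\ref{sec:leaders} and~\ref{sec:followers} treat the leaders and the followers. The main theorem is proved in Section~\ref{sec:switch}, and Section~\ref{sec:conclusion} contains closing comments.

\section{Preliminaries}
\label{sec:prelim}
\textit{Notations:} We write $\nvec{\theta}=[\cos\theta\ \ \sin\theta]^\top$, and $\Rot{\theta}$ for the rotation of the plane through $\theta$. The inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ are Euclidean. For $\mu>0$, put $\sig^\mu(\xi)=|\xi|^\mu\sgn\xi$. Solutions of differential equations are locally absolutely continuous and satisfy the equations almost everywhere.

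\textit{Graph theory:} An edge $(i,j)$ means that agent $i$ observes agent $j$, its out-neighbour. In our graphs each follower has one out-neighbour and leaders have none. The depth of a follower is the length of its directed path to a leader.

\section{System model and problem formulation}
\label{sec:model}
We recall the setting of~\cite{stj}, with the target at the origin.

\subsection{Agent model}
There are finitely many agents, divided into leaders and followers. Each is a disk of radius $R_s>0$. Its centre $P_k$ and heading $\gamma_k$ obey
\begin{equation}\label{eq:model}
\dot P_k=v_k\nvec{\gamma_k},\qquad \dot\gamma_k=u_k,
\end{equation}
where $v_k>0$ is constant. Fix the desired angular rate $\bar\omega>0$; clockwise motion is obtained by reflection. Put
\[
R_k=v_k/\bar\omega,\qquad \tilde u_k=u_k-\bar\omega,\qquad r_k=\|P_k\|,
\]
and $r_{ij}=\|P_j-P_i\|$. The turn centre and its derivative are
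\begin{equation}\label{eq:centre}
c_k=P_k+R_k\nvec{\gamma_k+\tfrac\pi2},\qquad
\dot c_k=-R_k\tilde u_k\nvec{\gamma_k}.
\end{equation}
In particular, $|r_k-R_k|\le\|c_k\|$.

\subsection{Sensing model and interaction graph}
Leaders know the target position. A follower $i$ selects its nearest sensed agent $j$ as out-neighbour. It measures the relative heading $\theta_{ij}=\gamma_j-\gamma_i$, the relative bearing of $j$, and the angle subtended by the disk of $j$. The last two determine $\Rot{-\gamma_i}(P_j-P_i)$. As in~\cite{stj}, the guidance laws are analysed as functions of the states, and contact between disks is not modelled. Only the following property of the graph is used.

\begin{assumption}[Graph]\label{ass:graph}
The graph is right continuous and changes only at finitely many times $0<t_1<\dots<t_K$, at which followers may also join or leave. Leaders are always present, and every follower present has a directed path to a leader. We put $t_0=0$.
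\end{assumption}

\begin{problem}[Distributed circumnavigation]
Find conditions that ensure the following.
\begin{enumerate}
\item[(P1)] Each leader $\ell$ has $r_\ell=R_\ell$ from some finite time on.
\item[(P2)] Each follower $i$ present after $t_K$ has $r_i\to R_i$ and $\dot\gamma_i\to\bar\omega$.
\item[(P3)] Distinct leaders have $r_{\ell m}>2R_s$ for all $t\ge0$, and each follower $i$ with out-neighbour $j$ has $r_{ij}>2R_s$.
\end{enumerate}
\end{problem}
The times at which the follower part of (P3) holds are specified in Theorem~\ref{thm:main}; see also Remark~\ref{rem:time}.

\section{Guidance law for leaders}
\label{sec:leaders}
Let $\phi_\ell$ be the angle from $P_\ell$ to the heading of leader $\ell$, and let $\varepsilon_\ell=r_\ell-R_\ell$. Then eqn.~\eqref{eq:model} gives
\[
\dot\varepsilon_\ell=v_\ell\cos\phi_\ell,\qquad
\dot\phi_\ell=u_\ell-(v_\ell/r_\ell)\sin\phi_\ell .
\]
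Fix $k_{r\ell},k_{\phi\ell}>0$ and $\mu_\ell,\nu_\ell\in(0,1)$. For $k_{r\ell}|\varepsilon|^{\mu_\ell}<v_\ell$, define
\[
\phi^\star_\ell(\varepsilon)=\arccos\big(-k_{r\ell}\sig^{\mu_\ell}(\varepsilon)/v_\ell\big),
\]
and put $\tilde\phi_\ell=\phi_\ell-\phi^\star_\ell(\varepsilon_\ell)$. The leader law of~\cite{stj} is
\begin{equation}\label{eq:leaderlaw}
u_\ell=(v_\ell/r_\ell)\sin\phi_\ell+f_\ell-k_{\phi\ell}\sig^{\nu_\ell}(\tilde\phi_\ell),
\end{equation}
where $f_\ell=(\phi^\star_\ell)'(\varepsilon_\ell)\,v_\ell\cos\phi_\ell$ if $\varepsilon_\ell\ne0$, and $f_\ell=0$ otherwise. The initial data determine
\begin{align*}
T_{\phi,\ell}&=\frac{|\tilde\phi_\ell(0)|^{1-\nu_\ell}}{k_{\phi\ell}(1-\nu_\ell)},\qquad
\bar\varepsilon_\ell=|\varepsilon_\ell(0)|+v_\ell T_{\phi,\ell},\\
T_\ell&=T_{\phi,\ell}+\frac{\bar\varepsilon_\ell^{\,1-\mu_\ell}}{k_{r\ell}(1-\mu_\ell)}.
\end{align*}
Let $I_\ell$ be the smallest interval containing $R_\ell$ and the two numbers $r_\ell(0)\pm v_\ell T_{\phi,\ell}$. Put $T^*=\max\{t_K,\max_\ell T_\ell\}$.

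\begin{assumption}[Leaders]\label{ass:leader}
Each leader applies eqn.~\eqref{eq:leaderlaw}, with $\tilde\phi_\ell(0)$ defined, $r_\ell(0)>v_\ell T_{\phi,\ell}$ and $k_{r\ell}\bar\varepsilon_\ell^{\,\mu_\ell}<v_\ell$. Its input is bounded on $[0,T^*]$.
\end{assumption}

\begin{thm}\label{thm:leader}
Under Assumption~\ref{ass:leader}, the motion of leader $\ell$ exists for all $t\ge0$, with $u_\ell$ bounded and $r_\ell\in I_\ell$. For $t\ge T_\ell$, $c_\ell=0$ and $\tilde u_\ell=0$.
\end{thm}
\begin{IEEEproof}
We drop the index $\ell$, except in $T_\ell$. Since $\phi^\star$ is not differentiable at $0$, we first justify the chain rule. The continuous function $\phi^\star(\varepsilon(t))$ equals $\pi/2$ at the zeros of $\varepsilon$, where $f=0$, and has derivative $f$ on the complementary intervals. Summing over these intervals shows that it is an indefinite integral of $f$ whenever $f$, or equivalently $u$, is locally integrable. The closed loop therefore reads
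\begin{equation}\label{eq:leaderloop}
\dot{\tilde\phi}=-k_\phi\sig^\nu(\tilde\phi),\qquad
\dot\varepsilon=v\cos\big(\phi^\star(\varepsilon)+\tilde\phi\big).
\end{equation}
Thus $|\tilde\phi|$ is nonincreasing, and $|\tilde\phi|^{1-\nu}$ falls at the rate $k_\phi(1-\nu)$ until it vanishes at $T_\phi$. Up to that time, $r$ changes by at most $vT_\phi$. Afterwards $\dot\varepsilon=-k_r\sig^\mu(\varepsilon)$, so the same computation shows that $r$ moves monotonically to $R$ and arrives by $T_\ell$.

Hence $r\in I$ and $|\varepsilon|\le\bar\varepsilon$ throughout. The state stays in a compact subset of $\{r>0,\ k_r|\varepsilon|^\mu<v\}$, where eqn.~\eqref{eq:leaderloop} has a continuous right-hand side, so the solution continues for all time. For $t\ge T_\ell$ we have $r=R$ and $\phi=\pi/2$, which give $c=0$ and $u=\bar\omega$. Before $T_\ell$, the input is bounded by assumption.
\end{IEEEproof}

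\section{Guidance law for followers}
\label{sec:followers}
We now fix an edge $(i,j)$. The agent $j$ may be a leader or a follower, and it need not have converged.

\subsection{Formation and guidance law}
The edge carries a desired relative heading $\bar\theta_{ij}$, chosen so that
\begin{equation}\label{eq:rbar}
\bar r_{ij}:=\big(R_i^2+R_j^2-2R_iR_j\cos\bar\theta_{ij}\big)^{1/2}>2R_s .
\end{equation}
Let $z_i=\theta_{ij}-\bar\theta_{ij}$, taken in $(-\pi,\pi]$. Fix $\kappa_{i1},\kappa_{i2}>0$ and $\eta_i\in(0,\pi)$, and put
\begin{align*}
\Pi_i(z)&=-\kappa_{i2}\ln(1-z^2/\eta_i^2),\qquad |z|<\eta_i,\\
\Lambda_i&=R_j\sin\theta_{ij}-\langle P_j-P_i,\nvec{\gamma_i}\rangle .
\end{align*}
The follower law of~\cite{stj} is
\begin{equation}\label{eq:law}
\tilde u_i=\kappa_{i1}\Lambda_i+\Pi_i'(z_i).
\end{equation}
It is smooth in the states of both agents while $|z_i|<\eta_i$.

\subsection{Relative turn centre}
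Define
\begin{align*}
\chi_i&=[x_i\ \ y_i]^\top=\Rot{-\gamma_i}(c_i-c_j),\\
V_i&=\frac{\kappa_{i1}}{2R_i}\|\chi_i\|^2+\Pi_i(z_i).
\end{align*}
When $c_j=0$, these are the error and the Lyapunov function of~\cite{stj}. The inequality $V_i\le q$ implies
\begin{equation}\label{eq:sublevel}
\|\chi_i\|\le\sqrt{2R_iq/\kappa_{i1}},\qquad
|z_i|\le\eta_i\sqrt{1-e^{-q/\kappa_{i2}}},
\end{equation}
so each sublevel set is a compact subset of $\mathbb R^2\times(-\eta_i,\eta_i)$. Put
\[
\Gamma_i(q)=\sqrt{2R_iq/\kappa_{i1}}+R_j\eta_i\sqrt{1-e^{-q/\kappa_{i2}}}.
\]
This function increases continuously and strictly from $0$ to $\infty$, and is at most a constant multiple of $\sqrt q$. Define $\bar q_i>0$ by $\Gamma_i(\bar q_i)=\bar r_{ij}-2R_s$.

\begin{lemma}[Relative turn centre]\label{lem:centre}
While $|z_i|<\eta_i$, we have $\Lambda_i=x_i$,
\begin{equation}\label{eq:distance}
|r_{ij}-\bar r_{ij}|\le\Gamma_i(V_i),
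\end{equation}
and
\begin{equation}\label{eq:edge}
\begin{aligned}
\dot x_i&=u_iy_i-R_i\tilde u_i+R_j\tilde u_j\cos\theta_{ij},\\
\dot y_i&=-u_ix_i+R_j\tilde u_j\sin\theta_{ij},\\
\dot z_i&=\tilde u_j-\tilde u_i .
\end{aligned}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $h(\theta)=[R_j\sin\theta\ \ \ R_i-R_j\cos\theta]^\top$. By eqn.~\eqref{eq:centre},
\[
\Rot{-\gamma_i}(P_j-P_i)=h(\theta_{ij})-\chi_i .
\]
The first component gives $\Lambda_i=x_i$. Since $\|h(\bar\theta_{ij})\|=\bar r_{ij}$ and $\|h'\|=R_j$, taking norms gives $|r_{ij}-\bar r_{ij}|\le\|\chi_i\|+R_j|z_i|$. With eqn.~\eqref{eq:sublevel}, this is eqn.~\eqref{eq:distance}. Differentiating $\chi_i$ and $z_i$ by eqns.~\eqref{eq:model} and~\eqref{eq:centre} gives eqn.~\eqref{eq:edge}.
\end{IEEEproof}

\subsection{Convergence and safety analysis}
The only external signal in eqn.~\eqref{eq:edge} is $\tilde u_j$. The next result shows that $\tilde u_i$ inherits its exponential decay.

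\begin{thm}[One edge]\label{thm:edge}
Let follower $i$ apply eqn.~\eqref{eq:law} with a fixed out-neighbour $j$ whose motion is given on $[T,T')$, where $T'\le\infty$. Let $|z_i(T)|<\eta_i$.
\begin{enumerate}
\item[(a)] If $\tilde u_j$ is bounded and integrable on $[T,T')$, then the motion of $i$ exists on that interval, with $V_i$ and $u_i$ bounded. If $\tilde u_j\equiv0$, then $V_i$ is nonincreasing.
\item[(b)] Given $a,B>0$, there are $b,C>0$, depending only on $a$, $B$ and the design constants, with the following property. If $T'=\infty$, $V_i(T)\le s\le B$ and $\tilde u_j(t)^2\le se^{-a(t-T)}$ for $t\ge T$, then
\[
V_i(t)+\tilde u_i(t)^2\le Cs\,e^{-b(t-T)},\qquad t\ge T .
\]
\end{enumerate}
\end{thm}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

The idea is that $V_i$ dissipates only $\tilde u_i^2$, while the product $y_i(\kappa_{i1}x_i+2\Pi_i'(z_i))$ grows at the rate $\kappa_{i1}\bar\omega\|\chi_i\|^2$ whenever $\tilde u_i=\tilde u_j=0$. Subtracting this product from a large multiple of $V_i$ supplies the missing dissipation.

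\section{Extension to time-varying graphs}
\label{sec:switch}
The last hypothesis of~\cite{stj} says that eqn.~\eqref{eq:law} is defined whenever an edge is created.

\begin{assumption}[Followers]\label{ass:edge}
Each follower applies eqn.~\eqref{eq:law}, with eqn.~\eqref{eq:rbar} on every edge. It satisfies $|z_i|<\eta_i$ at $t=0$ if it is present, and whenever it joins or changes its out-neighbour.
\end{assumption}

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:graph}--\ref{ass:edge}, the solution exists for all $t\ge0$ and keeps $|z_i|<\eta_i$. The following hold, where followers and edges are those of the final graph.
\begin{enumerate}
\item[(a)] (P1) holds. If $\dist(I_\ell,I_m)>2R_s$ for all distinct leaders $\ell,m$, then so does the leader part of (P3).
\item[(b)] For every edge $(i,j)$, $r_i\to R_i$, $\dot\gamma_i\to\bar\omega$ and $r_{ij}\to\bar r_{ij}$ exponentially. Thus (P2) holds, and the follower part of (P3) holds for all sufficiently large $t$.
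\item[(c)] If $i$ follows a leader $j$ and $V_i(T^*)<\bar q_i$, then $r_{ij}>2R_s$ for all $t\ge T^*$. The same conclusion holds on every edge if the errors $(c_i,z_i)$ of all followers at $T^*$ lie in a sufficiently small neighbourhood of the origin.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
The leader inputs are bounded by Theorem~\ref{thm:leader}. On $[t_k,t_{k+1})$, apply Theorem~\ref{thm:edge}(a) to the followers in order of increasing depth. All inputs and all $V_i$ are bounded there. Hence the states have limits at $t_{k+1}$, with $|z_i|<\eta_i$ on the surviving edges; Assumption~\ref{ass:edge} covers the new edges. Repeating this for $k=0,\dots,K-1$, and then on $[t_K,T')$ for every finite $T'$, proves existence and the constraint on $z_i$.

(a) This follows from Theorem~\ref{thm:leader}, since $r_{\ell m}\ge|r_\ell-r_m|\ge\dist(I_\ell,I_m)$.

(b) Let $\sigma=\max_iV_i(T^*)$ and fix $B>\sigma$. We claim that every follower satisfies
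\begin{equation}\label{eq:network}
V_i+\tilde u_i^2\le C_i\sigma e^{-b_i(t-T^*)},\qquad t\ge T^*,
\end{equation}
with $b_i,C_i>0$ depending only on $B$, the final graph and the design constants. We induct on the depth of $i$. If its out-neighbour $j$ is a leader, then $\tilde u_j=0$, and Theorem~\ref{thm:edge}(b) applies with $a=1$ and $s=\sigma$. Otherwise it applies with $a=b_j$ and $s=(1+C_j)\sigma\le(1+C_j)B$. This proves the claim.

The limits of $\dot\gamma_i$ and $r_{ij}$ follow from eqns.~\eqref{eq:network} and~\eqref{eq:distance}. The path from $i$ ends at a leader with $c_\ell=0$, so
\[
|r_i-R_i|\le\|c_i\|\le\textstyle\sum_k\|\chi_k\|,
\]
where $k$ runs over the followers on that path. This sum also decays exponentially.

(c) If $j$ is a leader, then $V_i$ is nonincreasing after $T^*$ by Theorem~\ref{thm:edge}(a), so it stays below $\bar q_i$. For the second statement, take $B=1$ in eqn.~\eqref{eq:network}. Since $\|\chi_i\|\le\|c_i\|+\|c_j\|$, small errors at $T^*$ give $\sigma<1$ and $C_i\sigma<\bar q_i$ for all $i$, so again $V_i$ stays below $\bar q_i$. In both cases eqn.~\eqref{eq:distance} gives $r_{ij}>\bar r_{ij}-\Gamma_i(\bar q_i)=2R_s$.
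\end{IEEEproof}

Part (a) is part (a) of \cite[Theorem~3]{stj}. Parts (b) and (c) together contain the other two parts of that theorem, which concern followers of leaders and networks with small errors at $T^*$.

\begin{remark}[Time range of separation]\label{rem:time}
In~\cite{stj}, the follower part of (P3) is stated without a time range. The proof there derives it from $r_{ij}\to\bar r_{ij}$, and on all of $[T^*,\infty)$ from $V_i(T^*)<\bar q_i$; both conclusions are proved above. A comment after that proof asserts separation for all $t$, but this can fail before $T^*$.

Indeed, let a leader $j$ start with $c_j=0$, and let $\bar\theta_{ij}=\pi$ and $R_i+R_j>2R_s$. Place a follower $i$ with a large sensing radius directly ahead of $j$, facing it, at distance $2R_s+d$. Then $z_i(0)=0$ and $\dot r_{ij}(0)=-(v_i+v_j)$. For $d=0$ the disks immediately overlap. By continuous dependence, they also overlap at some time for small $d>0$. Adding a distant leader with a large $T_\ell$ leaves this motion unchanged and makes the errors at $T^*$ arbitrarily small.
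\end{remark}

\section{Conclusion}
\label{sec:conclusion}
We have derived the circumnavigation theorem of~\cite{stj} from a single estimate on an edge. Under the same hypotheses, the argument gives exponential convergence of all followers in the final graph without a smallness condition. It does not cover infinitely many switches, and separation of the followers before $T^*$ would require further hypotheses or a different law.

\appendix[Proof of Theorem~\ref{thm:edge}]
Drop the index $i$ from $\chi,x,y,z,V,\Pi$, and write
\[
\kappa=\kappa_{i1},\qquad p=\Pi'(z),\qquad w=\tilde u_i,\qquad \delta=\tilde u_j .
\]
By Lemma~\ref{lem:centre}, the guidance law is $w=\kappa x+p$.

(a) Put $L=\kappa(1+R_j/R_i)$. By eqn.~\eqref{eq:edge},
\begin{equation}\label{eq:Vdot}
\begin{aligned}
\dot V&=-w^2+\delta\Big(p+\frac{\kappa R_j}{R_i}\langle\chi,\nvec{\theta_{ij}}\rangle\Big)\\
&\le-w^2+|\delta|\big(|w|+L\|\chi\|\big).
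\end{aligned}
\end{equation}
In particular, $\dot V\le0$ if $\delta\equiv0$. In general, $-w^2+|\delta w|\le\delta^2/4$ and $\|\chi\|\le\sqrt{2R_i/\kappa}\,(1+V)$. Hence $\dot V\le L'|\delta|(1+V)$ with $L'=\frac14\sup|\delta|+L\sqrt{2R_i/\kappa}$, and
\begin{equation}\label{eq:bound}
1+V(t)\le\big(1+V(T)\big)\exp\Big(L'\int_T^{T'}|\delta|\Big).
\end{equation}
So $(\chi,z)$ stays in a compact sublevel set of $V$. The input is bounded on that set, and the solution continues over all of $[T,T')$.

(b) Here $\sup|\delta|\le\sqrt B$ and $\int|\delta|\le2\sqrt B/a$. By eqn.~\eqref{eq:bound}, the state stays in a compact sublevel set that depends only on $a$, $B$ and the design constants. All constants below, including those in $O(\cdot)$, depend only on these data.

Put $E=(\|\chi\|^2+w^2)^{1/2}$ and $\Delta=|w|+|\delta|$. Since $\chi$ and $\Pi''(z)$ are bounded, eqn.~\eqref{eq:edge} gives
\[
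\dot x=\bar\omega y+O(\Delta),\quad
\dot y=-\bar\omega x+O(\Delta),\quad
\dot p=O(\Delta).
\]
The cross term $Q=y(\kappa x+2p)=y(2w-\kappa x)$ therefore satisfies
\begin{equation}\label{eq:Qdot}
\begin{aligned}
\dot Q&=-\bar\omega x(2w-\kappa x)+\kappa\bar\omega y^2+O(\Delta E)\\
&=\kappa\bar\omega E^2+O(\Delta E).
\end{aligned}
\end{equation}
The ratio $\Pi/(\Pi')^2$ extends to a positive continuous function on $(-\eta_i,\eta_i)$, with value $\eta_i^2/(4\kappa_{i2})$ at $0$. Thus $V$ is comparable to $\|\chi\|^2+p^2$, and hence to $E^2$, because $w=\kappa x+p$. Together with eqns.~\eqref{eq:Vdot} and~\eqref{eq:Qdot}, this gives a constant $M$ such that
\begin{gather*}
E^2/M\le V\le ME^2,\qquad |Q|\le ME^2,\\
\dot V\le-w^2+M|\delta|E,\qquad \dot Q\ge\kappa\bar\omega E^2-M\Delta E .
\end{gather*}

Let $N=\max\{M^2+M,\ M^2/(\kappa\bar\omega)\}$, $D=(N+1)M$ and $W=NV-Q$. Then $E^2\le W\le DE^2$, and Young's inequality gives
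\begin{align*}
\dot W&\le-\kappa\bar\omega E^2-Nw^2+M|w|E+D|\delta|E\\
&\le-\frac{\kappa\bar\omega}{2}E^2+\frac{D^2}{\kappa\bar\omega}\delta^2
\le-bW+\frac{D^2}{\kappa\bar\omega}\,se^{-a(t-T)},
\end{align*}
where $b=\min\{a/2,\ \kappa\bar\omega/(2D)\}$. Multiplying by $e^{b(t-T)}$ and integrating, we obtain
\[
W(t)\le\Big(W(T)+\frac{2D^2s}{\kappa\bar\omega a}\Big)e^{-b(t-T)} .
\]
Since $W(T)\le DMs$ and $V+w^2\le(M+1)W$, part (b) follows.\hfill$\square$

\end{document}
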